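# No Convex or Smooth Loss Is Consistent for Risk Scores under Covariate-Dependent Censoring

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether minimizing a loss function of a risk score orders subjects correctly when censoring depends on the covariates. We prove that no Lipschitz loss that is convex or smooth does so in general, even when the hazards are smooth and strictly ordered at all times. The loss may otherwise be any functional of the joint law of the score and the outcome. Within the risk-set family of Han et al. (2026), we determine all analytic losses and all failure models for which the minimizer is free of the censoring law. Finally, we show that $O(\log n)$ successive least squares fits of a deep neural network recover the ordering with no model for the link or the censoring. When the smoothness of the score does not exceed the dimension, they attain the minimax rate up to logarithms.

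**Keywords:** concordance index, deep neural network, Fisher consistency, minimax rate, risk score, survival analysis

## 1. Introduction

Prognostic scores help decide which cancer patients receive adjuvant therapy and which candidates move up a transplant list. What matters in such decisions is the order in which the score places the subjects. The scores are learned from right censored data, in which the length of follow-up usually depends on covariates such as age, study site and year of entry.

Most methods learn a score by minimizing a convex or smooth loss. Examples are the partial likelihood (Cox, 1972; Katzman et al., 2018; Kvamme et al., 2019), hinge losses (Van Belle et al., 2011; Wang et al., 2016) and smoothed concordance losses (Chen et al., 2026). Han et al. (2026) placed the partial likelihood, a hinge loss and a rank loss in one family, and bounded the excess loss of a deep neural network (DNN) for the whole family. They left open how the minimizer of a general loss should be interpreted and when one loss is preferable to another. A small excess loss is of little use if the minimizer orders the subjects wrongly.

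In this article, we take up these questions in the most favorable case, in which the subjects have a true order. We obtain three results.

- **Impossibility (Theorem 1).** If a Lipschitz, weakly convex loss orders one population correctly, then there is an arbitrarily close population in which all of its near-minimizers strictly reverse a fixed fraction of the pairs. The theorem is not confined to any family of losses.
- **Classification (Theorem 3).** For analytic losses in the family of Han et al. (2026), the minimizer is free of the censoring law exactly when the hazards are proportional and the loss has one of two explicit forms.
- **A remedy (Theorem 4 and Corollary 5).** A logarithmic number of least squares fits, each stratified by the current score, learns the true order at a nearly minimax rate.

The closest earlier results differ from ours as follows.

(i) Duchi et al. (2013) and Calauzènes et al. (2012) showed that convex surrogates can be inconsistent for ranking a fixed list from general preference data. Survival comparisons are far more constrained, and consistent convex losses exist when censoring is independent of the covariates (Nowak-Vila et al., 2023). The obstruction found here comes from the censoring. It also applies to nonconvex losses and to losses that are nonlinear in the data distribution.

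(ii) The limit of a misspecified Cox fit is known to depend on the censoring (Struthers and Kalbfleisch, 1986; DiRienzo and Lagakos, 2001). We show that even the ordering cannot be protected by changing to another convex or smooth loss.

(iii) Khan and Tamer (2007) showed that pairwise comparisons identify a monotone index under covariate-dependent censoring, and we use this fact. Their estimator optimizes a discontinuous criterion, as does the empirical ranking risk minimizer of Clémençon et al. (2008). Ours uses only squared error.

(iv) The DNN rates of Zhong et al. (2022) and Ghosal et al. (2026) assume proportional hazards. We allow an unknown family of non-crossing survival curves.

Section 2 introduces the losses and the estimator. Section 3 states the results and gives examples, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Estimation Method

The failure time $T$ is continuous and independent of the censoring time $C$ given the covariates $X$. Follow-up ends at $\tau$, so that $C\le\tau$. We observe $n$ independent copies of $(X,O)$, where $O=(Y,\Delta)$, $Y=\min(T,C)$ and $\Delta=I(T\le C)$. A tilde marks an independent copy. For specified functions $f$ and $h$, the population loss of Han et al. (2026) is

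$$
PR(g)=E\left\{\Delta f\left(\frac{E[I(\tilde Y\ge Y)h\{g(\tilde X)-g(X)\}\mid X,Y]}{E\{I(\tilde Y\ge Y)\mid Y\}}\right)\right\}.\tag{1}
$$

It depends on $g$ only through the joint law of $(g(X),O)$. We take this as the definition: a *loss* is a real function $\mathcal L(S)$ of the joint law of a bounded score $S$ and the outcome $O$. We write $\mathcal L(g)$ when $S=g(X)$.

The comparison of two outcomes and the concordance of a score are

$$
y(O,\tilde O)=\Delta I(Y<\tilde Y)-\tilde\Delta I(\tilde Y<Y),\qquad \mathrm{CI}(S)=E\{y(O,\tilde O)\,\mathrm{sgn}(S-\tilde S)\}.
$$

In a given population, the index of Harrell et al. (1982) is an increasing affine function of $\mathrm{CI}$.

Our estimator uses a class $\mathcal H$ of functions with values in $[0,1]$, for instance a ReLU network with clipped output. Its tuning constants are an integer $J$, a step size $\eta$ and a weight $\omega\in(0,1)$. Put $M=\lceil n^{1/3}\rceil$ and $N=\lceil4\omega^{-1}\log n\rceil$. Split the sample into $N(J+1)$ batches of size $m=\lfloor n/\{N(J+1)\}\rfloor$.

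The current score $g$ takes values in the grid $\{0,1/M,\dots,1\}$, and its level sets are called strata. Start from $g=0$ and repeat the following round $N$ times.

1. **Compare within strata.** Take a new batch as the reference batch. For any other subject $i$, let $G_i$ be the average of $y(O_i,O_l)$ over the reference subjects $l$ in the same stratum. This is a stratified Gehan (1965) score. Empty averages are zero.

2. **Regress.** Set $v_0=0$. For $k=0,\dots,J-1$, take a new batch and let $\phi_k$ be the least squares fit over $\mathcal H\cup\{g\}$ to the responses
$$g(X_i)+\sqrt J\{G_i-v_k(X_i)\}.$$
Set $v_{k+1}=v_k+(\phi_k-g)/\sqrt J$. Then let $v=J^{-1}\sum_{k<J}v_k$.

3. **Sort the strata.** Let $\hat p_l$ be the proportion of reference subjects in stratum $l$. Let $\hat\kappa_{jl}$ be the average of $y$ over pairs of reference subjects from strata $j$ and $l$. For $x$ in stratum $j$, put $\check g(x)=\sum_l\hat p_lI(\hat\kappa_{jl}>0)$.

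4. **Update.** Replace $g$ by the grid value nearest to $(1-\omega)(g+\eta v)+\omega\check g$.

The final score is $\widehat g$. Step 2 is a form of least squares boosting (Bühlmann and Yu, 2003). Alternating an update of the score with a calibration on its level sets follows ideas of Kalai and Sastry (2009) and Globus-Harris et al. (2023). The new difficulty is that $E(G_i\mid X_i)$ involves the censoring law and can be an arbitrarily rough function. It cannot be estimated, and serves only as a direction of improvement.

## 3. Theoretical Results and Examples

We begin with the impossibility result, for which two covariates suffice. An *ordered population* has $X=(U,Z)\in[0,1]\times\{-1,1\}$ and the following properties:

- The density of $X$, the failure hazard $\lambda(t,u)$ and the censoring hazard $\lambda_C(t,u,z)$ are positive and infinitely differentiable for $0\le t\le\tau$ and $0\le u\le1$.
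- The failure hazard does not involve $z$, and $\partial_u\lambda>0$.

Thus a subject with larger $U$ is at strictly higher risk at every time. The population is *simple* if $Z$ is a fair coin independent of $(U,T,C)$. The distance between two populations is the largest of the uniform distances between their densities, their failure hazards and their censoring hazards.

Fix any $B>0$, and let $\mathcal G_B$ consist of all measurable scores with $|g|\le B$. The bound plays the role of the network output bound in Han et al. (2026). A loss is *consistent* at an ordered population if every minimizing sequence $g_k$ in $\mathcal G_B$ satisfies
$$P\{U>\tilde U,\ g_k(X)\le g_k(\tilde X)\}\to0.$$

We impose two conditions, for a fixed law of $O$. There is a constant $K$ such that, on every probability space carrying $O$ and for scores with values in $[-2B,2B]$:

(C1) $|\mathcal L(S)-\mathcal L(S')|\le K\,E|S-S'|$.

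(C2) The map $S\mapsto\mathcal L(S)+K\,E(S^2)/2$ is convex.

Condition (C1) bounds the gradient contributed by each subject. Condition (C2) is weak convexity. It holds for all convex losses and for all losses with a Lipschitz gradient. The loss may be tailored in any way to the marginal law of $O$, for example through Kaplan–Meier weights.

**Theorem 1** *Let $P_0$ be a simple ordered population, and let $\mathcal L$ satisfy (C1) and (C2) for its outcome law. Suppose that $\mathcal L$ is consistent at $P_0$. Then, for every $\epsilon>0$, there exist $\delta_0>0$ and an ordered population $P$ within distance $\epsilon$ of $P_0$, with the same outcome law, under which every $g\in\mathcal G_B$ satisfies*

$$
\mathcal L(g)-\inf_{\mathcal G_B}\mathcal L\le\delta_0\quad\Longrightarrow\quad P\{U>\tilde U,\ g(X)<g(\tilde X)\}\ge\delta_0 .
$$

*In particular, no loss satisfying (C1) and (C2) is consistent throughout any neighborhood of $P_0$.*

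One may take $P_0$ to be an exponential regression model with arbitrarily little loss to follow-up. Under $P$, any estimator whose excess loss tends to zero in probability keeps reversing a fraction $\delta_0$ of the pairs, whatever its architecture or training algorithm.

The proof shows that the optimal value of a loss that never reverses pairs is unchanged when censoring slides subjects along the time-dependent ROC curves of Heagerty and Zheng (2005). Sliding them rapidly back and forth forces the gradient of the loss to oscillate as a function of $U$. Condition (C2), in contrast, forces that gradient to have bounded variation.

**Example 1.** The loss (1) satisfies (C1) and (C2) whenever $f$ is nondecreasing and twice continuously differentiable, and $h$ is convex or twice continuously differentiable. This covers the partial likelihood, the hinge loss of Wang et al. (2016) and the sigmoid-smoothed rank loss.

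**Example 2.** Let $\mathcal L(S)=E\,\ell(S_1,\dots,S_k;O_1,\dots,O_k)$ for a mini-batch of any size $k$. The conditions hold if $\ell$ is Lipschitz and weakly convex in the scores, uniformly in the outcomes. This covers the mini-batch partial likelihood and smoothed concordance losses at any fixed temperature.

**Example 3.** The reversal can be large. Take three equally likely groups, and define $t_1$ and $\tau$ by $e^{-40t_1}=3/4$ and $e^{-40\tau}=1/4$. In each group the censoring hazard is 40 minus the failure hazard. At $t_1$, a random part of each group is retained and the rest is censored.

| Group | Hazard before $t_1$ | Hazard after $t_1$ | Fraction retained | $e^{g}$ at the Cox minimizer |
|---|---|---|---|---|
| 1 | 1 | 10 | 5/8 | 6 |
| 2 | 2 | 20 | 1/34 | 3 |
| 3 | 36 | 24 | 1/2 | 30 |

Group 2 has twice the hazard of group 1 at all times, yet the saturated Cox model assigns it half the risk.

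**Remark 2** *Neither covariate-dependent censoring nor (C2) can be omitted. Let $B\ge1$. If $C$ is independent of $X$, the convex loss $E(S-\Delta)^2$ is consistent. Moreover, the loss*
$$\mathcal L(S)=\inf_{S_0}\{16E|S-S_0|-\mathrm{CI}(S_0)\}$$
*satisfies (C1) and is consistent at every ordered population. Here $S_0$ ranges over the uniform variables on $[0,1]$ jointly distributed with $(S,O)$.*

We next determine when the minimizer of (1) is a property of the failure law alone.

**Theorem 3** *Let $X$ have support $[0,1]^p$. Let the hazard $\lambda(t\mid x)$ be positive and continuous on $[0,\tau]\times[0,1]^p$ and not free of $x$. Let $h$ on $\mathbb R$ and $f$ on $h(\mathbb R)$ be real analytic with positive derivatives. A continuous function $g$ minimizes (1) over bounded scores under every conditionally independent censoring law if and only if, for some $c>0$,*
$$\lambda(t\mid x)=\lambda_0(t)e^{cg(x)}$$
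*and one of the following holds:*

*(a) $f$ is affine and $h'(s)=e^{cs}h'(-s)$;*

*(b) for some real $\alpha$, $h'(s)\propto e^{\alpha s}$ and $(f\circ h)'(s)\propto e^{(c-\alpha)s}$.*

Family (a) contains the pairwise logistic and exponential losses of bipartite ranking (Gao and Zhou, 2015; Uematsu and Lee, 2017). Family (b) contains the partial likelihood, with $\alpha=c=1$, and risk-set versions of the pseudospherical scores (Gneiting and Raftery, 2007). The new content is that nothing else occurs. All these losses estimate a multiple of the same log hazard ratio, so varying $(f,h)$ gives no censoring-free score beyond the Cox model.

We now turn to $\widehat g$, with covariates of any dimension. Suppose that $P(T>t\mid X=x)=\bar F(t,u^*(x))$, where $\bar F$ is unknown and $U=u^*(X)$ is uniform on $[0,1]$. Thus $u^*$ is the percentile of the true risk score. Assume that, for positive constants $a$ and $L$:

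(D1) For $u>u'$ and $t\le\tau$,
$$0\le\bar F(t,u')-\bar F(t,u)\le L(u-u'),\qquad \bar F(\tau,u')-\bar F(\tau,u)\ge a(u-u').$$

(D2) $P(Y=\tau\mid X)\ge a$.

Condition (D1) says that the survival curves do not cross and change at a controlled speed with the percentile. The hazards may cross. Apart from (D2), the censoring law is an arbitrary measurable function of the covariates. Let $\|\cdot\|_2$ denote the norm of $L^2(P_X)$.

**Theorem 4** *Assume (D1) and (D2), and let $\mathcal H$ have pseudo-dimension at most $\mathcal V\ge1$. There are constants $J,\eta,\omega,n_0$ and $C_*$, depending only on $a$ and $L$, such that for $n\ge n_0$,*

$$
E\|\widehat g-u^*\|_2^2+E\{\mathrm{CI}(u^*)-\mathrm{CI}(\widehat g)\}\le C_*\left\{\inf_{\phi\in\mathcal H}\|\phi-u^*\|_2^2+\frac{(\mathcal V+n^{1/3})\log^2n}{n}\right\}.
$$

*The score $u^*$ maximizes $\mathrm{CI}$ over all functions of $X$.*

Up to logarithms and the term $n^{-2/3}$, this is the usual bound for least squares regression with responses whose conditional mean is $u^*(X)$.

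For integers $p\ge2$ and $1\le\beta\le p$, let $\mathcal P$ consist of the populations on $[0,1]^p$ that satisfy (D1), (D2) and the following condition. There is a function $g^*$, with partial derivatives of orders $0$ to $\beta$ bounded by $L$, such that $u^*=\Phi\circ g^*$, where the distribution function $\Phi$ of $g^*(X)$ has density at most $L$.

**Corollary 5** *For a suitable ReLU architecture $\mathcal H$, both errors in Theorem 4 are $O(n^{-2\beta/(2\beta+p)}\log^5n)$ uniformly over $\mathcal P$. If $a\le e^{-2}$ and $L\ge2$, the minimax value of each error over $\mathcal P$ is at least a constant times $n^{-2\beta/(2\beta+p)}$.*

For Lipschitz scores the rate is $n^{-2/(p+2)}$. Up to logarithms, this is the square of the excess loss rate of Han et al. (2026), who did not assume (D1).

## 4. Discussion

Under covariate-dependent censoring, no fixed convex or smooth loss of a scalar score can be relied on to order subjects without a model. Something else must be supplied. The options include a model for the failure or censoring law, a loss that is not weakly convex, and repeated refitting as in Section 2.

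Theorem 1 is qualitative and gives no lower bound on $\delta_0$. It does not exclude losses that change with $n$ so that their bias vanishes, such as a smoothed concordance with shrinking temperature. Nor does it cover networks with several outputs, for which the analogous question is open.

Theorem 4 assumes that the least squares problems are solved, and its constants are conservative. We have not studied the estimator numerically. Removing the term $n^{-2/3}$, which matters in Corollary 5 only when $\beta>p$, and tuning without knowledge of $a$ and $L$ remain open.

## Appendix A. Technical proofs

### A.1 Verification of the Examples and Remark 2

*Examples 1 and 2.* An ordered population has $a_0=P(Y=\tau)>0$. By mollifying $h$ and passing to the limit, we may assume that $h$ is smooth, with $|h'|\le K_1$ and $h''\ge-K_1$ on $[-4B,4B]$. Let $\bar E$ denote the risk-set expectation in (1). Along a segment $S+\theta A$, the argument $H(\theta)$ of $f$ satisfies
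$$|H'|\le K_1\bar E|\tilde A-A|,\qquad H''\ge-K_1\bar E(\tilde A-A)^2.$$
Also $E\bar E|\tilde A-A|^j\le2^jE|A|^j/a_0$ for $j=1,2$. Since $f'\ge0$ and $f',f''$ are bounded on the relevant range, (C1) and (C2) follow from the chain rule. Example 2 follows by taking expectations.

*Example 3.* Let $R_j(t)$ be the probability of belonging to group $j$ and being at risk at time $t$. The Cox loss is strictly convex modulo constants, and its stationarity equations are
$$\int_0^\tau R_j\left\{\lambda_j-e^{g_j}\frac{\sum_lR_l\lambda_l}{\sum_lR_le^{g_l}}\right\}dt=0 .$$
The $R_j$ are proportional to $(1,1,1)$ before $t_1$ and to $(5/4,1/17,1)$ after it. The latter numbers are also each group's ratio of person-time after $t_1$ to person-time before $t_1$. For $e^g=(6,3,30)$, the weighted residuals $\lambda_j-e^{g_j}$ are $(-5,-1,6)$ in the first period and $(5,1,-6)$ in the second. Each vector sums to zero, so the ratio in the display equals one. The two vectors cancel, so the equations hold.

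*A pairwise identity.* Let $\kappa(x,\tilde x)=E\{y(O,\tilde O)\mid X=x,\tilde X=\tilde x\}$. Write $F_1,F_2$ for the distribution functions of $T$ given $x$ and $\tilde x$, and $\bar F_i=1-F_i$. Given $\min(C,\tilde C)=c$, the mean of $y$ is

$$
\int_0^c(\bar F_2\,dF_1-\bar F_1\,dF_2)=\int_0^c(\bar F_2-\bar F_1)\,d(F_1+F_2)+\tfrac12\{\bar F_2(c)^2-\bar F_1(c)^2\}.\tag{2}
$$

In an ordered population, and also under (D1) and (D2), $\kappa$ therefore has the sign of $U-\tilde U$. Consequently

$$
\mathrm{CI}(U)-\mathrm{CI}(g)=E\big(|\kappa(X,\tilde X)|\,[1-\mathrm{sgn}(U-\tilde U)\,\mathrm{sgn}\{g(X)-g(\tilde X)\}]\big)\ge0.\tag{3}
$$

*Remark 2.* If $C$ is independent of $X$, then $E(\Delta\mid X)$ is strictly increasing in $U$. This gives the first claim.

For the second, (C1) is immediate from the definition. If $S_0$ is uniform, the signs of $S-\tilde S$ and $S_0-\tilde S_0$ can differ only when
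$$|S_0-\tilde S_0|\le2\max(|S-S_0|,|\tilde S-\tilde S_0|).$$
This event has probability at most $8E|S-S_0|$. Hence $\mathcal L\ge-\mathrm{CI}$, with equality for uniform scores, including the percentile of $U$. The excess loss thus dominates (3), and consistency follows. ■

### A.2 Proof of Theorem 1

Rescale time so that $\tau=1$. Call an ordered population *admissible* if its distance from $P_0$ is less than $\epsilon$ and it has the same outcome law. Suppose that the conclusion fails for every admissible population. We derive a contradiction in five steps.

**Step 1: the value function.** Encode a joint law of $(U,O)$ by $Q=(R,D)$, where
$$R(t,u)=P(Y\ge t,U\le u),\qquad D(t,u)=\partial_tP(Y\le t,\Delta=1,U\le u).$$
For a simple population, put $r=\partial_uR$. The density of $U$ is $r(0,\cdot)$, and
$$\lambda=\partial_uD/r,\qquad\lambda_C=-\partial_t\log r-\lambda .$$

Let $\mathcal Q$ be the set of encodings of simple admissible populations, and let $Q_0$ encode $P_0$. Let $\mathcal C$ be the space of smooth functions on $[0,1]^2$ that vanish at $u=0$ and $u=1$. By the formulas above, each element of $\mathcal Q$ remains in $\mathcal Q$ under perturbations in $\mathcal C^2=\mathcal C\times\mathcal C$ whose derivatives up to order two are small enough.

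For any law of $(U,O)$ with the given outcome marginal, define
$$V(Q)=\min\{\mathcal L(s(U)):\ s:[0,1]\to[-B,B]\text{ nondecreasing}\}.$$
The minimum is attained, by Helly's selection theorem and (C1). All variables $U$ below are atomless. We may therefore regard $ds$ as a measure on $(0,1)$ of mass at most $2B$.

Given two such laws, couple them by keeping $O$ and evaluating the two conditional quantile functions at the same independent uniform variable. Write $\gamma_u=P(U\le u,O\in\cdot)$, and let $|\cdot|_{TV}$ be the total variation norm. Given $O$, the events $\{U\le u\}$ and $\{U'\le u\}$ are nested, so

$$
E|s(U)-s(U')|=\int|\gamma_u-\gamma'_u|_{TV}\,ds(u).\tag{4}
$$

The measure $\gamma_u$ has density $D$ on failures, density $-\partial_tR-D$ on censorings before time 1, and mass $R(1,u)$ at time 1. With $\|Q\|=\sup(|R|+|\partial_tR|+|D|)$, condition (C1) gives

$$
|V(Q)-V(Q')|\le6BK\|Q-Q'\|.\tag{5}
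$$

Remainders in expansions of $Q$ below are measured in this norm.

Now fix an admissible population and $g\in\mathcal G_B$. Let $\mathrm{rev}(g)$ be the reversal probability in the theorem. Choose a nondecreasing $s$ such that $s(U)$ has the law of $g(X)$. For each $c$, the events $\{s(U)>c\ge g(X)\}$ and $\{g(X)>c\ge s(U)\}$ have a common probability $q_c$. One subject from each event forms a reversed pair, so $q_c^2\le\mathrm{rev}(g)$. Hence
$$E|g(X)-s(U)|=\int_{-B}^B2q_c\,dc\le4B\,\mathrm{rev}(g)^{1/2}.$$
By our supposition, some minimizing sequence has $\mathrm{rev}(g_k)\to0$. It follows from (C1) that

$$
\inf_{\mathcal G_B}\mathcal L=V(Q)\quad\text{in every admissible population,}\tag{6}
$$

where $Q$ encodes its law of $(U,O)$.

**Step 2: invariance.** For $\zeta\in\mathcal C$ with $|\partial_u\zeta|<1$, put $Q^\zeta(t,u)=Q(t,u+\zeta(t,u))$. We claim that

$$
V(Q^\zeta)=V(Q)\quad\text{if }Q^{\theta\zeta}\in\mathcal Q\text{ for all }\theta\in[0,1].\tag{7}
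$$

Let $Q\in\mathcal Q$, and let $\chi(t,u)$ be a smooth function that is small together with its first derivatives. For $z=\pm1$, define $Q_{(z)}$ by
$$Q_{(z)}(t,0)=0,\qquad\partial_uQ_{(z)}=\tfrac12(1+z\chi)\,\partial_uQ.$$
These encode the two parts $\{Z=z\}$ of an admissible population. Its failure hazard is $\lambda$, its censoring hazard is $\lambda_C-\partial_t\log(1+z\chi)$, and its law of $(U,O)$ is $Q$.

Let $b(u)=u(1-u)$. For $|\delta|<1$, define a function $U'$ of the covariates by $U=U'+\delta Zb(U')$. The law of $(U',O)$ is encoded by

$$
Q'(t,u)=\sum_{z=\pm1}Q_{(z)}(t,u+\delta zb(u))=Q+\delta b\chi\,\partial_uQ+O(\delta^2).\tag{8}
$$

Every score $s(U')$ belongs to $\mathcal G_B$, so (6) gives $V(Q')\ge V(Q)$. Each $\xi\in\mathcal C$ is a multiple of some such $b\chi$. By (5),

$$
V(Q+\delta\xi\,\partial_uQ)\ge V(Q)-O(\delta^2)\quad\text{for }\delta\text{ of either sign.}\tag{9}
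$$

With $\xi=\zeta/(1+\theta\partial_u\zeta)$, we have
$$Q^{(\theta+\delta)\zeta}=Q^{\theta\zeta}+\delta\xi\,\partial_uQ^{\theta\zeta}+O(\delta^2).$$
The function $\theta\mapsto V(Q^{\theta\zeta})$ is Lipschitz by (5). By (9), its derivative is zero wherever it exists in $(0,1)$. This proves (7).

**Step 3: a point with nonzero derivative.** Let $\bar Q$ be the law $Q'$ in (8) for $Q=Q_0$, $\chi=0$ and a small $\delta>0$. Then $V(\bar Q)>V(Q_0)$. Otherwise, by (6), some nondecreasing function of $U'$ would minimize the loss under $P_0$. Since $P_0(U>\tilde U,\ U'<\tilde U')>0$, this would contradict consistency at $P_0$.

Let $\psi_1,\psi_2,\dots$ be nonzero multiples of the functions $t^iu^jb(u)$, $i,j\ge0$. For $\theta_0,\theta_1,\ldots\in[0,1]$, put
$$Q[\theta]=Q_0+\theta_0(\bar Q-Q_0)+\sum_{k\ge1}\theta_k(0,\psi_k).$$
Take $\delta$, and then the multiples, so small that every $Q[\theta]$ is smooth and lies in $\mathcal Q$. By (5), we may also arrange that $V(Q[\theta])$ is always larger at $\theta_0=1$ than at $\theta_0=0$.

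Draw the $\theta_k$ independently and uniformly. By (5) and the theorems of Rademacher and Fubini, $V(Q[\theta])$ is almost surely differentiable in $(\theta_0,\dots,\theta_k)$ for every $k$. With positive probability, its derivative in $\theta_0$ is positive. Fix such a point $Q_*=Q[\theta]$.

The limit
$$\dot V_{Q}(\psi)=\lim_{\delta\to0}\frac{V(Q+\delta(0,\psi))-V(Q)}{\delta}$$
then exists at $Q=Q_*$ and is linear on the span of the $\psi_k$. This span is uniformly dense in $\mathcal C$. By (5), the limit exists and is linear on all of $\mathcal C$.

It is not identically zero. Since $r>0$, we can write $\bar Q-Q_0=\zeta\,\partial_uQ_*+(0,\psi)$ with $\zeta,\psi\in\mathcal C$. Then
$$\{Q_*+\delta(0,\psi)\}^{\delta\zeta}=Q_*+\delta(\bar Q-Q_0)+O(\delta^2).$$
By (5) and (7), $\dot V_{Q_*}(\psi)$ equals the positive derivative in $\theta_0$.

**Step 4: the form of the derivative.** This is the only step that uses (C2). Suppose that $\dot V_Q$ exists and is linear on $\mathcal C$ at some $Q\in\mathcal Q$. We show that

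$$
\dot V_Q(\psi)=\iint\psi(t,u)\,w(t,u)\,\dot s(u)\,dt\,du+\iint\psi(t,u)\,w_0(t,u)\,dt\,\nu(du),\tag{10}
$$

where

- $\dot s\ge0$ and $\int\dot s\le2B$;
- $\nu$ is a finite singular measure on $(0,1)$, and $w_0$ is bounded;
- each $w(t,\cdot)$ is a difference of two nondecreasing functions bounded by $K(1+B)$.

Let $s$ attain $V(Q)$, and put $S=s(U)$. Write $s=s_1+s_2$, where $ds_1=\dot s\,du$ and $ds_2=\nu$ is singular. For small $\delta>0$, the quantile coupling of $Q$ with $Q+\delta(0,\psi)$ gives a function $U_\delta$ of $(U,O)$. By the implicit function theorem, $U_\delta=U+\delta A_\psi+O(\delta^2)$ uniformly, where

$$
A_\psi=\begin{cases}-\{\psi/(r\lambda)\}(Y,U),&\Delta=1,\\ \{\psi/(r\lambda_C)\}(Y,U),&\Delta=0,\ Y<1,\\ 0,&Y=1.\end{cases}
$$

By (4),
$$E|s_2(U_\delta)-s_2(U)|=2\delta\iint|\psi|\,dt\,d\nu.$$
Also $\{s_1(U_\delta)-s_1(U)\}/\delta\to\dot s(U)A_\psi$ in $L^1$. This is clear when $\dot s$ is continuous. It follows in general by approximation, because both sides are linear in $\dot s$ and have $L^1$ norm at most $2\sup|\psi|\int|\dot s|$, the left side by (4).

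For bounded functions $A$ of $(U,O)$, let $\mathcal L'(A)$ be the right derivative of $\mathcal L(S+\delta A)$ at $\delta=0$. By (C2), it exists and is sublinear. By (C1), it is $K$-Lipschitz in $L^1$ and so extends to $L^1$. Since $V(Q+\delta(0,\psi))\le\mathcal L(s(U_\delta))$, we obtain
$$\dot V_Q(\psi)\le\mathcal L'\{\dot s(U)A_\psi\}+2K\iint|\psi|\,dt\,d\nu .$$

Apply the Hahn–Banach theorem to the subspace $\{(\dot sA_\psi,\psi):\psi\in\mathcal C\}$ of $L^1(P)\times L^1(dt\,d\nu)$. It gives bounded functions $v(u,o)$ and $w_0$ such that

$$
\dot V_Q(\psi)=E\{v\,\dot s(U)A_\psi\}+\iint\psi w_0\,dt\,d\nu,\qquad E(vA)\le\mathcal L'(A)\ \text{ for all }A.\tag{11}
$$

In particular $|v|\le K$. Put $\bar v=v+KS$ and $\Gamma(S)=\mathcal L(S)+KE(S^2)/2$. By (C2), every function $S'$ of $(U,O)$ with $|S'|\le B$ satisfies

$$
\Gamma(S')\ge\Gamma(S)+E\{\bar v(S'-S)\}.\tag{12}
$$

Given $O=o$, the variable $U$ has a positive bounded density. Let $v^\uparrow(\cdot,o)$ be the nondecreasing rearrangement of $\bar v(\cdot,o)$ under this conditional law. Rank the values of $\bar v(\cdot,o)$, breaking ties by $u$. This gives a function $U^\circ$ of $(U,O)$ such that $(U^\circ,O)$ has the law of $(U,O)$ and $\bar v(U,O)=v^\uparrow(U^\circ,O)$.

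Because $\Gamma$ depends only on the joint law, $\Gamma(s(U^\circ))=\Gamma(S)$. Then (12) yields
$$0\ge E\{(v^\uparrow-\bar v)(U,O)\,s(U)\}=E\int\varphi_O(u)\,ds(u),$$
where $\varphi_o(u)=E\{(v^\uparrow-\bar v)I(U>u)\mid O=o\}$. The function $\varphi_o$ is Lipschitz, and it is nonnegative by the definition of the rearrangement. For almost every $o$, it therefore vanishes almost everywhere on $\{\dot s>0\}$, and so does its derivative. Thus $\bar v=v^\uparrow$ almost everywhere on $\{\dot s>0\}$. Substituting into (11) gives (10), with
$$w(t,u)=v^\uparrow(u,(t,0))-v^\uparrow(u,(t,1)).$$

**Step 5: oscillation.** For $k\ge1$, let
$$\zeta_k(t,u)=\epsilon_1t\,\frac{\sin(k\pi u)}{k\pi},\qquad\sigma_k(t,u)=(t,u+\zeta_k(t,u)).$$
For a general $\zeta$ with associated map $\sigma$, the law $Q^\zeta$ has failure hazard $\lambda\circ\sigma$ and censoring hazard
$$\lambda_C\circ\sigma-\{(\partial_u\log r)\circ\sigma\}\,\partial_t\zeta-\frac{\partial_t\partial_u\zeta}{1+\partial_u\zeta}.$$
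The functions $\zeta_k$, $\partial_t\zeta_k$, $\partial_u\zeta_k$ and $\partial_t\partial_u\zeta_k$ are bounded by $\epsilon_1$, and $\zeta_k(0,\cdot)=0$. So we can fix $\epsilon_1\in(0,1/2)$ such that $Q_*^{\theta\zeta_k}\in\mathcal Q$ for all $k$ and all $\theta\in[0,1]$.

By (7), for each $k$ and $\psi$ and all small $\delta$,
$$V\{Q_*^{\zeta_k}+\delta(0,\psi\circ\sigma_k)\}=V\{Q_*+\delta(0,\psi)\}.$$
Hence the derivative exists and is linear at each $Q_*^{\zeta_k}$. By Step 4, the derivatives at $Q_*$ and $Q_*^{\zeta_k}$ are represented by signed measures $\mu\ne0$ and $\mu_k$ on $[0,1]\times(0,1)$. The last display shows that $\mu$ is the image of $\mu_k$ under $\sigma_k$.

We first show that $\mu$ is absolutely continuous. Let $\mathcal N\subset(0,1)$ be a Lebesgue null Borel set. For each $u\in(0,1)$, the set $\{t:u+\zeta_1(t,u)\in\mathcal N\}$ is null. The form (10) of $\mu_1$ then gives $|\mu|([0,1]\times\mathcal N)=0$. So the singular term in the form (10) of $\mu$ vanishes, and $\mu$ has a density $\varrho\ne0$.

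It follows that $\mu_k$ is absolutely continuous too. Denoting its terms in (10) by $w_k$ and $\dot s_k$, we have

$$
w_k(t,u)\,\dot s_k(u)=\varrho(\sigma_k(t,u))\{1+\epsilon_1t\cos(k\pi u)\}\quad\text{almost everywhere.}\tag{13}
$$

The maps $\sigma_k$ tend uniformly to the identity and have Jacobians at least $1/2$. Approximating $\varrho$ by continuous functions therefore shows that $\varrho\circ\sigma_k\to\varrho$ in $L^1$.

Whenever $\varrho(\cdot,u)\ne0$, the functions $\varrho(t,u)$ and $t\varrho(t,u)$ of $t$ are linearly independent, and so are their moment sequences. Hence there are integers $i,j\ge0$ and a set $\mathcal A$ of positive measure on which the plane vectors
$$\Psi_0(u)=\int(t^i,t^j)\,\varrho(t,u)\,dt,\qquad\Psi_1(u)=\int(t^i,t^j)\,t\varrho(t,u)\,dt$$
are linearly independent. Put $W_k(u)=\int(t^i,t^j)\,w_k(t,u)\,dt$. By (13),

$$
\dot s_kW_k-\Psi_0-\epsilon_1\cos(k\pi u)\Psi_1\to0\quad\text{in }L^1(du).\tag{14}
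$$

By Step 4 and Helly's theorem, $W_k$ converges boundedly and pointwise to some $W$ along a subsequence. Taking the determinant of (14) with $W_k$ gives
$$\det(W,\Psi_0)+\epsilon_1\cos(k\pi u)\det(W,\Psi_1)\to0\quad\text{in }L^1(du).$$
By the Riemann–Lebesgue lemma, $\det(W,\Psi_0)=0$ almost everywhere. Multiplying the display by $\cos(k\pi u)$ and applying the lemma again gives $\det(W,\Psi_1)=0$. So $W=0$ almost everywhere on $\mathcal A$.

Since $\int\dot s_k\le2B$, it follows that $\dot s_kW_k\to0$ in measure on $\mathcal A$. But on $\mathcal A$, for every $k$,
$$|\Psi_0+\epsilon_1\cos(k\pi u)\Psi_1|\ge\mathrm{dist}(\Psi_0,\mathbb R\Psi_1)>0 .$$
This contradicts (14) and proves Theorem 1. ■

### A.3 Proof of Theorem 3

Let $\mu_t$ be the law of $X$ given $Y\ge t$. For a bounded score $v$,

$$
PR(v)=\int_0^\tau P(Y\ge t)\int\lambda(t\mid x)\,f\Big[\int h\{v(x')-v(x)\}\mu_t(dx')\Big]\mu_t(dx)\,dt.\tag{15}
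$$

*Necessity.* Normalize $f$ so that $f'(h(0))=1$. Let $C=t_1$ with a positive continuous probability depending on $x$, and let $C=0$ otherwise. The first variation of (15) at $g$ vanishes in every continuous direction. Differentiating in $t_1$ shows that it vanishes separately at each time $t$. With $H_\mu(s)=\int h\{g(x')-s\}\mu(dx')$, this says that, for $\mu=\mu_t$ and all $x$,

$$
\lambda(t\mid x)f'\{H_\mu(g(x))\}\int h'\{g(x')-g(x)\}\mu(dx')=\int\lambda(t\mid x')f'\{H_\mu(g(x'))\}h'\{g(x)-g(x')\}\mu(dx').\tag{16}
$$

For fixed $t$, the censoring can give $\mu_t$ any positive continuous density with respect to $P_X$. By weak continuity, (16) holds for every probability measure $\mu$ on the cube.

Take $\mu$ to be a point mass at $x'$. Then $\log\lambda(t\mid x)-\log\lambda(t\mid x')$ is a smooth function of $g(x)-g(x')$ that vanishes at zero and does not involve $t$. So $\log\lambda(t\mid\cdot)$ is a function of $g$, and its derivative on the range of $g$ is a constant $c$ free of $t$. Thus $\lambda=\lambda_0(t)e^{cg}$. Since $\lambda$ depends on $x$, we have $c\ne0$ and $g$ is not constant. The same equation, continued analytically, gives

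$$
f'(h(-s))=e^{-cs}h'(s)/h'(-s).\tag{17}
$$

Put $q=h''/h'$ and $\alpha=q(0)$. Differentiating (17) at zero gives $f''(h(0))h'(0)=c-2\alpha$.

Shift $g$ so that zero is interior to its range. Let $\mu$ put mass $1/2$ on each of two points where $g=\pm\varepsilon$. Then $H_\mu(s)=h(-s)+\varepsilon^2h''(-s)/2+O(\varepsilon^4)$. Cancel $\lambda_0$ in (16), write $s=g(x)$, and compare the coefficients of $\varepsilon^2/2$. By (17), the left side contributes
$$-e^{cs}\frac{d}{ds}\{e^{-cs}h'(s)q(-s)\}=h'(s)\{cq(-s)-q(s)q(-s)+q'(-s)\}.$$
The right side contributes
$$\frac{d^2}{dr^2}\Big\{\frac{h'(r)}{h'(-r)}h'(s-r)\Big\}\Big|_{r=0}+f''(h(0))h''(0)h'(s)=h'(s)\{2\alpha^2+c\alpha-4\alpha q(s)+q'(s)+q(s)^2\}.$$

Write $q=\alpha+q_e+q_o$, with $q_e$ even and $q_o$ odd. Equating the two contributions gives
$$c(q_e-q_o)-2q_e'=2q_e^2-2\alpha q_o+2q_eq_o .$$
The even part is $cq_e=2q_e^2$. Since $q_e(0)=0$, continuity forces $q_e=0$. The odd part then reads $(c-2\alpha)q_o=0$.

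If $c=2\alpha$, then $q_e=0$ gives $h'(s)/h'(-s)=e^{cs}$, and (17) gives $f'=1$. This is (a). If $q_o=0$, then $h'(s)\propto e^{\alpha s}$, and (17) gives $(f\circ h)'(s)=e^{cs}h'(-s)$. This is (b). The sign of $c$ is settled below.

*Sufficiency.* In case (a), symmetrize the integrand of (15). Up to constants, the pair $(x,x')$ contributes
$$e^{cg(x)}h(-d)+e^{cg(x')}h(d),\qquad d=v(x)-v(x').$$
The derivative in $d$ is $h'(-d)\{e^{cg(x')+cd}-e^{cg(x)}\}$, which changes sign only at $d=g(x)-g(x')$.

In case (b), let $\Lambda_b(s)=\int_0^se^{br}dr$. The term at time $t$ is unchanged by shifts of the score. Shift $v$ and $g$ so that $\int\Lambda_\alpha(v)\,d\mu_t=\int\Lambda_\alpha(g)\,d\mu_t=0$. The argument of $f$ in (15) then equals $h(-v(x))$. Up to a positive factor and an additive constant, the term at time $t$ is
$$\int\{e^{cg}\Lambda_{c-\alpha}(-v)+\Lambda_\alpha(v)\}\,d\mu_t .$$
The derivative of the integrand in $v$ is $e^{(\alpha-c)v}(e^{cv}-e^{cg})$, which changes sign only at $v=g$.

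In both cases, $g$ minimizes the term at each time if $c>0$. If $c<0$, the same formulas show that $g$ has a strictly larger loss than a constant score. This proves sufficiency and shows that $c>0$ is necessary. ■

### A.4 Proof of Theorem 4

By (2), (D1) and (D2),

$$
\kappa(x,\tilde x)=\vartheta(x,\tilde x)\{u^*(x)-u^*(\tilde x)\},\qquad c_1:=a^4\le\vartheta\le c_2:=3L.\tag{18}
$$

For the lower bound, both censoring times equal $\tau$ with probability at least $a^2$. For $u^*(x)>u^*(\tilde x)$, the last term of (2) is then at least $a^2\{u^*(x)-u^*(\tilde x)\}$.

We analyze one round, conditionally on the earlier ones. Put
$$e=u^*-g,\qquad\rho=\|e\|_2,\qquad\varepsilon_n=\inf_{\phi\in\mathcal H}\|\phi-u^*\|_2^2+\frac{(\mathcal V+M)\log n}{m}+\frac1{M^2}.$$
Let $p_j$ be the probability of stratum $j$. Let $\bar u_j$ and $\sigma_j^2$ be the mean and variance of $U$ in that stratum, and put $\sigma^2=\sum_jp_j\sigma_j^2\le\rho^2$. The reference counts $n_j$ are binomial, so

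$$
\sum_jp_jE(n_j\vee1)^{-1}\le2(M+1)/m.\tag{19}
$$

Below, $C_0$ and $C_1$ depend only on $a$ and $L$. The constants in $O(\varepsilon_n)$ may also depend on $J$.

**The regression step.** Let $\bar\kappa(x)=E\{\kappa(x,\tilde X)\mid g(\tilde X)=g(x)\}$. Symmetrizing within strata and using (18) gives

$$
\langle\bar\kappa,e\rangle\ge c_1\sigma^2,\qquad\|\bar\kappa\|_2^2\le2c_2^2\sigma^2.\tag{20}
$$

Let $z(x)$ be the mean of $G_i$ given $X_i=x$ and the reference batch. In stratum $j$, it is an average of $n_j$ independent variables in $[-1,1]$ with mean $\bar\kappa(x)$. By (19), $E\|z-\bar\kappa\|_2^2=O(\varepsilon_n)$.

We use the following standard consequence of Theorems 9.4 and 11.4 of Györfi et al. (2002). Suppose that the responses are bounded by $b$ and have regression function $\phi_*$. For every $\theta>0$, the least squares fit $\hat\phi$ over $\mathcal H\cup\{g\}$ from $m\ge2$ independent observations satisfies
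$$E\|\hat\phi-\phi_*\|_2^2\le(1+\theta)\inf_{\phi\in\mathcal H\cup\{g\}}\|\phi-\phi_*\|_2^2+C(b,\theta)\,\mathcal V\log m/m .$$

Put $r_k=z-v_k$. The responses of the $k$th fit are bounded by $3J$ and have regression function $g+\sqrt J\,r_k$. Compare the fit with $g$ and with a near-best approximation to $u^*$, taking $\theta$ small in terms of $J$. This gives

$$
E\|r_{k+1}\|_2^2\le(1+1/J)\min\big\{E\|r_k\|_2^2,\ E\|r_k-e/\sqrt J\|_2^2\big\}+O(\varepsilon_n).\tag{21}
$$

By (20), $E\|r_0\|_2^2\le4c_2^2\sigma^2+O(\varepsilon_n)$. The first bound in (21) then gives, for $k\le J$,
$$E\|r_k\|_2^2\le12c_2^2\sigma^2+O(\varepsilon_n),\qquad E\|v\|_2^2\le32c_2^2\sigma^2+O(\varepsilon_n).$$
The second bound in (21) gives
$$(1-1/J)E\|r_{k+1}\|_2^2\le E\|r_k\|_2^2-2J^{-1/2}E\langle r_k,e\rangle+\rho^2/J+O(\varepsilon_n).$$
Summing over $k<J$, we obtain
$$2\sqrt J\,E\langle z-v,e\rangle\le(16c_2^2+1)\rho^2+O(\varepsilon_n).$$
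Also $E\langle\bar\kappa-z,e\rangle\le\rho^2/(2\sqrt J)+O(\varepsilon_n)$. Together with (20), these bounds yield
$$E\langle v,e\rangle\ge c_1\sigma^2-(8c_2^2+1)\rho^2/\sqrt J-O(\varepsilon_n).$$
With $\eta=c_1/(32c_2^2)$, expanding the square gives

$$
E\|g+\eta v-u^*\|_2^2\le(1+C_0/\sqrt J)\rho^2-\eta c_1\sigma^2+O(\varepsilon_n).\tag{22}
$$

**The sorting step.** Let $\kappa_{jl}$ and $\vartheta_{jl}$ be the means of $\kappa$ and $\vartheta$ over strata $j$ and $l$. Given the counts, the two-sample inequality of Hoeffding (1963) states that
$$P(|\hat\kappa_{jl}-\kappa_{jl}|>x)\le2\exp\{-\min(n_j,n_l)x^2/2\}.$$
The error is zero when $j=l$, and at most one when a count is zero. Hence
$$\Xi=\max_{j,l}\{\min(n_j,n_l)\vee1\}^{1/2}|\hat\kappa_{jl}-\kappa_{jl}|$$
has conditional second moment $O(\log n)$. Put $\xi_j=\Xi/(n_j\vee1)^{1/2}$. Then $|\hat\kappa_{jl}-\kappa_{jl}|\le\xi_j+\xi_l$, and (19) gives $E\sum_jp_j\xi_j^2=O(\varepsilon_n)$.

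By (18), $|\kappa_{jl}-\vartheta_{jl}(\bar u_j-\bar u_l)|\le c_2(\sigma_j+\sigma_l)$. For $x$ in stratum $j$, define
$$d(x)=|u^*(x)-\bar u_j|+(c_2\sigma_j+\xi_j)/c_1 .$$
For $x$ in stratum $j$ and $\tilde x$ in stratum $l$, we then have
$$|\hat\kappa_{jl}/\vartheta_{jl}-\{u^*(x)-u^*(\tilde x)\}|\le d(x)+d(\tilde x).$$
So $I(\hat\kappa_{jl}>0)$ and $I\{u^*(x)>u^*(\tilde x)\}$ can differ only if $|u^*(x)-u^*(\tilde x)|\le d(x)+d(\tilde x)$. Hold the reference batch fixed. Since $\tilde U$ is uniform,
$$\Big|\sum_lp_lI(\hat\kappa_{jl}>0)-u^*(x)\Big|\le4d(x)+\Pi(u^*(x)),\qquad\Pi(u)=P\{|u-\tilde U|\le2d(\tilde X)\}.$$

The integral $\int_0^1\Pi^2$ is at most the expected length of the intersection of two independent intervals $[U-2d(X),U+2d(X)]$. If the first is the longer, the length is at most $4d(X)$, and it is zero unless $|\tilde U-U|\le4d(X)$. Hence $\int_0^1\Pi^2\le64\|d\|_2^2$. Also $E(\sum_l|\hat p_l-p_l|)^2\le(M+1)/m$. Combining these bounds gives

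$$
E\|\check g-u^*\|_2^2\le C_1\sigma^2+O(\varepsilon_n).\tag{23}
$$

**Contraction.** Choose $\omega$ so that $\omega C_1=(1-\omega)\eta c_1$. Then choose $J$ so that $C_0/\sqrt J\le\omega/2$. In the convex combination of (22) and (23), the terms in $\sigma^2$ cancel. The expected squared error before rounding is therefore at most $(1-\omega/2)\rho^2+O(\varepsilon_n)$.

Rounding increases the pointwise error by at most $1/M$. The new score thus has expected squared error at most $(1-\omega/4)\rho^2+O(\varepsilon_n)$. After $N$ rounds,
$$E\|\widehat g-u^*\|_2^2\le1/n+O(\varepsilon_n).$$
Since $m\asymp n/\log n$, this is the first required bound.

Finally, a score with error $e=u^*-g$ can tie or reverse a pair only if $|U-\tilde U|\le2\max\{|e(X)|,|e(\tilde X)|\}$. By (3) and (18),
$$0\le\mathrm{CI}(u^*)-\mathrm{CI}(g)\le16c_2\|e\|_2^2 .$$
This proves Theorem 4. ■

### A.5 Proof of Corollary 5

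*Upper bound.* By Theorem 1 of Yarotsky (2017), one ReLU architecture of depth $O(\log(1/\varepsilon))$, with $O(\varepsilon^{-p/\beta}\log(1/\varepsilon))$ weights, approximates every $g^*$ in the class uniformly within $\varepsilon$. A further layer of $O(1/\varepsilon)$ units approximates the Lipschitz function $\Phi$ within $\varepsilon$. Two more units clip the output to $[0,1]$.

By Theorem 7 of Bartlett et al. (2019), a ReLU architecture with $\mathcal W$ weights and depth $\mathcal D$ has pseudo-dimension $O(\mathcal W\mathcal D\log\mathcal W)$. As $\beta\le p$, we get $\mathcal V=O(\varepsilon^{-p/\beta}\log^3(1/\varepsilon))$. Take $\varepsilon=n^{-\beta/(2\beta+p)}$, note that $n^{1/3}\le n^{p/(2\beta+p)}$, and apply Theorem 4.

*Lower bound.* Let $X$ be uniform, $C=\tau$ and $\lambda(t\mid x)=\{1+u^*(x)\}/\tau$. Conditions (D1) and (D2) hold. Let $\varphi\ne0$ be smooth, compactly supported in $(0,1)^p$, and odd under $x_2\mapsto1-x_2$. For $\ell=\lceil n^{1/(2\beta+p)}\rceil$ and signs $\theta_j$, define
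$$g_\theta(x)=x_1+c_0\ell^{-\beta}\sum_{j\in\{0,\dots,\ell-1\}^p}\theta_j\varphi(\ell x-j).$$

For small $c_0$, the derivative bounds hold and $1/2\le\partial_1g_\theta\le3/2$. So $g_\theta(X)$ has a density between $2/3$ and $2$ on $[0,1]$. Reflection within each cell shows that its distribution function $\Phi$ does not depend on $\theta$.

Changing one sign changes $u^*=\Phi\circ g_\theta$ in one cell only, by a squared distance of order $\ell^{-2\beta-p}$. The Kullback–Leibler divergence between the two samples is $O(n\ell^{-2\beta-p})=O(1)$. By Assouad's lemma (Tsybakov, 2009, Theorem 2.12), bounded divergences between neighboring sign vectors force every estimator to miss a constant fraction of the signs in expectation for some $\theta$. The minimax squared error is therefore at least a constant times $\ell^{-2\beta}$.

For the concordance, take any estimator $g$ and put $\hat u(x)=P\{g(\tilde X)<g(x)\}$. This is again an estimator, because the law of $X$ is known. Let $q(x)$ be the probability of the set of $\tilde X$ that $g$ ties or reverses with $x$. Then $|\hat u(x)-u^*(x)|\le q(x)$. Since $\tilde U$ is uniform, the integral of $|u^*(x)-\tilde U|$ over that set is at least $q(x)^2/4$. By (3) and (18),
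$$\mathrm{CI}(u^*)-\mathrm{CI}(g)\ge c_1\|\hat u-u^*\|_2^2/4 .$$
The lower bound thus holds for the concordance as well. ■

## References

P. L. Bartlett, N. Harvey, C. Liaw, and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research*, 20:1–17, 2019.

P. Bühlmann and B. Yu. Boosting with the $L_2$ loss: regression and classification. *Journal of the American Statistical Association*, 98:324–339, 2003.

C. Calauzènes, N. Usunier, and P. Gallinari. On the (non-)existence of convex, calibrated surrogate losses for ranking. *Advances in Neural Information Processing Systems*, 25, 2012.

M. Chen, K. Wang, and J. Wang. Value-monotonicity matters: a concordance loss for deep survival prediction. arXiv:2607.16802, 2026.

S. Clémençon, G. Lugosi, and N. Vayatis. Ranking and empirical minimization of U-statistics. *The Annals of Statistics*, 36:844–874, 2008.

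D. R. Cox. Regression models and life-tables. *Journal of the Royal Statistical Society, Series B*, 34:187–202, 1972.

A. G. DiRienzo and S. W. Lagakos. Effects of model misspecification on tests of no randomized treatment effect arising from Cox's proportional hazards model. *Journal of the Royal Statistical Society, Series B*, 63:745–757, 2001.

J. C. Duchi, L. Mackey, and M. I. Jordan. The asymptotics of ranking algorithms. *The Annals of Statistics*, 41:2292–2323, 2013.

W. Gao and Z.-H. Zhou. On the consistency of AUC pairwise optimization. *International Joint Conference on Artificial Intelligence*, 2015.

E. A. Gehan. A generalized Wilcoxon test for comparing arbitrarily singly-censored samples. *Biometrika*, 52:203–223, 1965.

S. Ghosal, X. Meng, and Y. Li. Beyond consistency: inference for the relative risk functional in deep nonparametric Cox models. arXiv:2603.23835, 2026.

I. Globus-Harris, D. Harrison, M. Kearns, A. Roth, and J. Sorrell. Multicalibration as boosting for regression. *International Conference on Machine Learning*, 2023.

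T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102:359–378, 2007.

L. Györfi, M. Kohler, A. Krzyżak, and H. Walk. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

D. Han, Z. Li, X. Song, D. Zeng, and L. Sun. Deep neural network for estimating general risk scores with right censored data. *Journal of Machine Learning Research*, 27:1–39, 2026.

F. E. Harrell, R. M. Califf, D. B. Pryor, K. L. Lee, and R. A. Rosati. Evaluating the yield of medical tests. *Journal of the American Medical Association*, 247:2543–2546, 1982.

P. J. Heagerty and Y. Zheng. Survival model predictive accuracy and ROC curves. *Biometrics*, 61:92–105, 2005.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

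A. T. Kalai and R. Sastry. The Isotron algorithm: high-dimensional isotonic regression. *Conference on Learning Theory*, 2009.

J. L. Katzman, U. Shaham, A. Cloninger, J. Bates, T. Jiang, and Y. Kluger. DeepSurv: personalized treatment recommender system using a Cox proportional hazards deep neural network. *BMC Medical Research Methodology*, 18:24, 2018.

S. Khan and E. Tamer. Partial rank estimation of duration models with general forms of censoring. *Journal of Econometrics*, 136:251–280, 2007.

H. Kvamme, Ø. Borgan, and I. Scheel. Time-to-event prediction with neural networks and Cox regression. *Journal of Machine Learning Research*, 20(129):1–30, 2019.

A. Nowak-Vila, K. Elgui, and G. Robin. A statistical learning take on the concordance index for survival analysis. *International Conference on Artificial Intelligence and Statistics*, 2023. arXiv:2302.12059.

C. A. Struthers and J. D. Kalbfleisch. Misspecified proportional hazard models. *Biometrika*, 73:363–369, 1986.

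A. B. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

K. Uematsu and Y. Lee. On theoretically optimal ranking functions in bipartite ranking. *Journal of the American Statistical Association*, 112:1311–1322, 2017.

V. Van Belle, K. Pelckmans, S. Van Huffel, and J. A. K. Suykens. Support vector methods for survival analysis: a comparison between ranking and regression approaches. *Artificial Intelligence in Medicine*, 53:107–118, 2011.

Y. Wang, T. Chen, and D. Zeng. Support vector hazards machine: a counting process framework for learning risk scores for censored outcomes. *Journal of Machine Learning Research*, 17:1–37, 2016.

D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 94:103–114, 2017.

Q. Zhong, J. Mueller, and J.-L. Wang. Deep learning for the partially linear Cox model. *The Annals of Statistics*, 50:1348–1375, 2022.
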